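\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Y}{\mathcal{Y}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}
\title{Prescribed-Time Control with Linear Decay and Near-Minimal Overshoot for Normal Form Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this letter, the best constant in \emph{triangular stability} is studied, that is, the infimum of the numbers $\sigma$ for which a controller can enforce $\|x(t)\|\le\sigma\|x(0)\|(1-t/\tau)$. The plants are normal form systems of order $n\ge2$, with a matched disturbance of known linear growth and a varying input gain with a known positive lower bound. A memoryless time-varying feedback is constructed whose constant is arbitrarily close to $\sigma_n(\tau)$, the infimum over all inputs for the unperturbed chain of integrators. A bounded nonvanishing disturbance adds only an arbitrarily small multiple of its size to the height of the triangle. The number $\sigma_n(\tau)$ is then determined for all $n$ and $\tau$ up to a factor polynomial in $n$. For fixed $\tau$ and $n\to\infty$, it is asymptotic to $4^{n-1}(n-2)!\,\tau^{1-n}\sqrt{I_0(\tau)}$, where $I_0$ is the modified Bessel function, and linear feedback achieves the same asymptotics.
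\end{abstract}

\section{Introduction}

\IEEEPARstart{P}{rescribed-time} controllers (PTCs) bring the state of an uncertain system to the origin at a time $\tau$ chosen by the user. On the way, the state can become much larger than it was at the start. When the state must respect safety limits, the size of this overshoot matters as much as the deadline. It is therefore useful to know how much of it is caused by the deadline, how much by the uncertainty, and how much by the design.

Song et al. \cite{song} introduced PTCs for perturbed normal form systems. Chitour et al. \cite{chitour} treated time-varying input gains without an upper bound, Zhou and Shi \cite{zhou} gave linear designs for a class of nonlinear systems, and Lanza \cite{lanza} handled unknown nonlinearities by funnel control. Shakouri and Assadian \cite{SA} introduced triangular stability, which requires $\|x(t)\|\le\sigma\|x(0)\|(1-t/\tau)$. Their Theorem~1 establishes it, for some $\sigma$, under a linearly bounded disturbance and an unknown constant gain. These works do not determine how small $\sigma$ can be. On the converse side, Izmailov \cite{izm}, Sussmann and Kokotovi\'c \cite{SK}, and Polyak and Smirnov \cite{PS} studied the peaking forced by fast poles, and Seidman \cite{seidman} found the energy of fast controls in a fixed dimension. Limitations of PTCs regarding noise and gain growth are proved in \cite{aldana,abdel}. Closest to our estimates is the work of Kalyabin \cite{kal1}, who computed the exponential rate in $n$ for least-norm extrapolation of initial derivatives in an $L^2$ Sobolev space on the half-line. That problem has no deadline, feedback or uncertainty.

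In this letter, Theorem~1 of \cite{SA} is strengthened to a sharp form. For the same plants, with the input gain now allowed to depend on time and state, we construct a memoryless PTC whose constant is within any $\varepsilon>0$ of a lower bound $\sigma_n(\tau)$ that holds for every input. Hence this uncertainty costs no overshoot. We then compute $\sigma_n(\tau)$ up to a polynomial factor for all orders and deadlines, and with relative error $O(\tau/n)$ when $\tau$ is bounded. For fixed $\tau$, the optimum is $\exp((1+o(1))n\ln n)$, while the controller of \cite{SA} has overshoot at least $\exp((1+o(1))n^2\ln n)$.

\section{Preliminaries}

We fix the notation and the stability notions, and then define the quantities that appear in the results.

\subsection{Notations}

Throughout, $n\ge2$ and $m=n-1$. The Euclidean norm is $\|\cdot\|$, the unit vectors are $\mathbf e_i$, and $\ii=\sqrt{-1}$. For a scalar function $y$, let $J_ly=[y,\dot y,\dots,y^{(l-1)}]^T$. The space $W^{m,\infty}$ consists of the functions whose $(m-1)$th derivative is Lipschitz. We write $\Lambda=\max\{1-t/\tau,0\}$ for the triangular function, $I_0(\tau)=\sum_{j\ge0}(\tau/2)^{2j}/(j!)^2$, and $G=\int_1^\infty\frac{\ln\omega}{1+\omega^2}d\omega=0.9159\ldots$ for Catalan's constant. Solutions are absolutely continuous and need not be unique.

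\subsection{Stability Notions}

\begin{definition}[after \cite{SA}]
Fix $\tau>0$ and consider a closed loop whose solutions exist on $[0,\tau)$. Let $x_0=x(0)$. The loop is
\begin{enumerate}
\item \emph{triangularly stable with constant $\sigma$}, if every solution satisfies $\|x(t)\|\le\sigma\|x_0\|\Lambda$ on $[0,\tau)$;
\item \emph{triangularly attractive}, if there is $\varsigma$ such that every solution satisfies $\|x(t)\|\le\varsigma\Lambda$ on some interval $[t_0,\tau)$.
\end{enumerate}
\end{definition}

Here the constants may depend on $\tau$, and $t_0$ on the solution. The definitions in \cite{SA} are worded uniformly, but the estimates proved there also depend on $\tau$ and $x_0$. Theorem~\ref{th:2} shows that $\sigma$ cannot be independent of $\tau$.

\begin{definition}\label{def:sigma}
Let $\Y$ be the space of all $y\in W^{m,\infty}(0,\tau)$ with $\|y\|_\tau:=\esssup_{t}\|J_ny(t)\|/\Lambda<\infty$. Set
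\[
\sigma_n(\tau)=\sup_{\xi\in\R^m,\ \|\xi\|=1}\ \inf\{\|y\|_\tau: y\in\Y,\ J_my(0)=\xi\}.
\]
Let $\sigma_n^L(\tau)$ be the infimum of the norms of the linear maps $\mathcal T:\R^m\to\Y$ with $J_m(\mathcal T\xi)(0)=\xi$.
\end{definition}

Both numbers are finite, by Hermite interpolation. Choosing a function for each $\mathbf e_i$ and extending linearly gives
\[
1\le\sigma_n(\tau)\le\sigma_n^L(\tau)\le\sqrt m\,\sigma_n(\tau).
\]

\subsection{Overshoot Coefficients}\label{sec:psi}

For a polynomial $p$, put $[p]=\int_0^1|p(t)|(1-t)\,dt$. Let $E_r$ be the minimum of $[p]$ over monic polynomials of degree $r$, and set
\[
a_n=(m-1)!/E_{m-1}.
\]

For $k\in[0,1)$, consider the measure $d\nu_k(v)=\frac2\pi[(1-v^2)(1-k^2v^2)]^{-1/2}dv$ on $(0,1)$. Its mass $M_k$ satisfies $1\le M_k\le(1-k^2)^{-1/2}$, and $M_k\to\infty$ as $k\to1$. With $Q(\omega)=|(\omega^2-k^2)(\omega^2-1)|^{1/2}$, define
\begin{equation}\label{eq:rho}
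\pi\rho_k(\omega)=
\begin{cases}
M_k-Q(\omega)\int(v^{-2}-\omega^2)^{-1}d\nu_k(v), & |\omega|<k,\\
M_k, & k\le|\omega|\le1,\\
M_k-Q(\omega)\int(\omega^2-k^2v^2)^{-1}d\nu_k(v), & |\omega|>1,
\end{cases}
\end{equation}
and let $U_k(z)=\int_\R\ln|z-\omega|\,\rho_k(\omega)\,d\omega$. Given $\theta>0$, take the least $k\in[0,1)$ with $2M_k\ee^{U_k(0)}\ge\theta$, and set
\begin{equation}\label{eq:psi}
b=2M_k/\theta,\qquad \Psi(\theta)=\ln b+U_k(\ii/b).
\end{equation}
The existence of this $k$ is part of Lemma~\ref{lem:pot}.

\section{Main Results}

The plant is the normal form system
\begin{equation}\label{eq:sys}
\left\{\begin{array}{lcl}
\dot x_i&=&x_{i+1},\quad i=1,\dots,n-1,\\
\dot x_n&=&f(x,u,t)+\gamma(x,t)g(t)u.
\end{array}\right.
\end{equation}
The function $g$ is known, measurable and nowhere zero. The unknown functions $f$ and $\gamma$ are measurable in $t$ and continuous in their other arguments, and $\gamma$ is locally bounded. We use two alternative assumptions. The first is that of \cite{SA}, except that $\gamma$ need not be constant.

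\begin{assumption}\label{as:1}
There are $\phi,\phi_0\ge0$ and a known $\gamma_{\min}>0$ such that $|f|\le\phi\|x\|+\phi_0$ and $\gamma\ge\gamma_{\min}$.
\end{assumption}

\begin{assumption}\label{as:2}
The gain $\gamma$ has one sign. When $x$ ranges over a bounded set, $f$ and $1/\gamma$ are bounded uniformly in $u\in\R$ and $t\in[0,\tau)$. Neither the sign nor the bounds are known.
\end{assumption}

The two theorems below are proved in Sections~\ref{sec:p1} and \ref{sec:p2}.

\begin{theorem}\label{th:1}
Let $n\ge2$, $\tau>0$ and $0<\varepsilon<1$, and choose either $\sigma=\sigma_n(\tau)$ or $\sigma=\sigma_n^L(\tau)$. There are numbers $\lambda_0>1$ and $\delta\in(0,1)$, and a locally Lipschitz function
\[
s(x,t)=x_n-\kappa(x_1,\dots,x_m,t),\qquad t\in[0,\tau),
\]
which depend only on these data and have the properties below. The function $s$ is homogeneous of degree one in $x$, and it is linear in $x$ for the choice $\sigma=\sigma_n^L(\tau)$.
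\begin{enumerate}
\item Let Assumption~\ref{as:1} hold, let $\lambda\ge\lambda_0$, and apply
\begin{equation}\label{eq:ptc}
u=-\frac{\lambda\,s(x,t)}{\gamma_{\min}\,g(t)\,(\tau-t)}.
\end{equation}
Then every solution extends to $[0,\tau)$, the signal $gu$ is bounded, and $\limsup_{t\to\tau}\|x(t)\|/\Lambda\le\varepsilon\phi_0$. In particular, the loop is triangularly attractive.
\item If moreover $\lambda\ge(1+\phi)\lambda_0$, then for all $t\in[0,\tau)$,
\begin{equation}\label{eq:main}
\|x(t)\|\le\big((\sigma+\varepsilon)\|x_0\|+\varepsilon\phi_0\big)\Lambda,\qquad
|gu|\le\frac{2\lambda(\|x_0\|+\phi_0)}{\gamma_{\min}\tau}.
\end{equation}
For $\phi_0=0$, the loop is thus triangularly stable with constant $\sigma+\varepsilon$.
\item Let only Assumption~\ref{as:2} hold and let $x_0\ne0$. Apply the following controller, which stores $\|x_0\|$ and $x_n(0)$:
\begin{equation}\label{eq:funnel}
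u=\frac{\mathcal N(\vartheta)}{g(t)},\qquad
\mathcal N(\vartheta)=\frac{\vartheta}{1-\vartheta^2}\cos\frac1{1-\vartheta^2},\qquad
\vartheta=\frac{s(x,t)-x_n(0)\Lambda^{1/\delta}}{\delta\|x_0\|\Lambda}.
\end{equation}
Then every solution extends to $[0,\tau)$, the signal $gu$ is bounded, and $\|x(t)\|\le(\sigma+\varepsilon)\|x_0\|\Lambda$.
\item Conversely, suppose that for every $x_0\neq0$ some input produces a solution of \eqref{eq:sys} with $\|x(t)\|\le\sigma'\|x_0\|\Lambda$ on $[0,\tau)$. Then $\sigma'\ge\sigma_n(\tau)$, whatever $f$ and $\gamma$ are. If these solutions depend linearly on $x_0$, then $\sigma'\ge\sigma_n^L(\tau)$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:2}
Let $\sigma$ stand for either $\sigma_n(\tau)$ or $\sigma_n^L(\tau)$.
\begin{enumerate}
\item There is an absolute constant $C$ such that, for all $n\ge2$ and $\tau>0$,
\begin{equation}\label{eq:all}
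n^{-C}\ee^{m\Psi(\tau/m)}\le\sigma\le n^{C}\ee^{m\Psi(\tau/m)}.
\end{equation}
For $0<\theta\le4/\ee$,
\begin{equation}\label{eq:closed}
\Psi(\theta)=\operatorname{arsinh}\frac2\theta+\frac\theta2-\sqrt{1+\frac{\theta^2}4}.
\end{equation}
Moreover, $\Psi(\theta)\ge2G/\pi$ for all $\theta>0$, and $\Psi(\theta)\le2G/\pi+4/\theta^2$ for $\theta\ge3$.
\item For all $n\ge2$ and $0<\tau\le\bar\tau$,
\begin{equation}\label{eq:sharp}
\sigma=\frac{a_n\sqrt{I_0(\tau)}}{\tau^{m}}\Big(1+O\Big(\frac\tau n\Big)\Big),\qquad
\cos^{2n}\frac{\pi}{2n}\le\frac{a_n}{4^m(m-1)!}\le1,
\end{equation}
where the implied constant depends only on $\bar\tau$.
\end{enumerate}
\end{theorem}

\begin{remark}
The gap to \cite{SA} lies in the trajectories, and not only in their estimates. Take $f=0$, $\gamma=\gamma_{\min}$ and $x_0=\mathbf e_1$. The controller of \cite[Theorem~1]{SA} gives $x_1(\tau(1-\ee^{-\alpha t}))=\mathbf e_1^T\ee^{Et}\mathbf e_1$, where $E$ is Hurwitz and $E^TP+PE=-2\mathbb I_n$. Its tuning rule implies $\alpha<1/(n!\,\lambda_{\max}(P))$. Hence
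\[
\int_0^\tau x_1^2\,dt\le\alpha\tau\lambda_{\max}(P)/2\le\tau/(2\,n!).
\]
With $t_*=(m!/\sup|x_n|)^{1/m}$, Taylor's formula gives $x_1\ge1-(t/t_*)^m$. So the integral is at least $\min\{t_*,\tau\}/3$, and
\[
\sup_t\|x(t)\|\ge m!\,\big(2\,n!/(3\tau)\big)^m .
\]
For fixed $\tau$, this exceeds \eqref{eq:sharp} by a factor of order at least $m\,(n!/6)^m$.
\end{remark}

\begin{remark}
As in \cite{SA}, the gain in \eqref{eq:ptc} is singular at $\tau$, and the state is assumed to be measured exactly. If $\phi_0=0$, the input $u=0$ keeps the state at the origin after $\tau$. Only the state is optimized here: $\lambda_0$ is not given in closed form, and the input bound deteriorates as $\varepsilon\to0$. We do not claim that the infimum is attained, or that $\sigma_n=\sigma_n^L$ in general.
\end{remark}

\begin{example}
The second-order example of \cite{SA} has $f=50\cos u+x_1\cos t+x_2\exp(\sin x_1)$, so one may take $\phi=3$ and $\phi_0=50$. The function $y=\Lambda^2$ shows that $\sigma_2^L(\tau)\le\sqrt{1+4/\tau^2}$. For $\tau=10$ and $\varepsilon=10^{-4}$, Theorem~\ref{th:1} provides one linear PTC with $\|x(t)\|\le(1.02\|x_0\|+0.005)\Lambda$ for every admissible gain $\gamma(x,t)\ge1$.
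\end{example}

\begin{example}
Direct minimization gives $a_2=2$ and $a_3=6+3\sqrt2$. Thus $\sigma_2(\tau)\sim2/\tau$ and $\sigma_3(\tau)\sim(6+3\sqrt2)/\tau^2$ as $\tau\to0$. For long chains with $\tau=\theta m$, the least overshoot grows like the $m$th power of the base listed in Table~\ref{tab}. No deadline brings this base below $\ee^{2G/\pi}$.
\end{example}

\begin{table}[h]
\centering
\caption{Exponential base of the least overshoot for $\tau=\theta(n-1)$.}
\label{tab}
\begin{tabular}{c|ccccc}
\hline
$\theta$ & $1/4$ & $1/2$ & $1$ & $4/\ee$ & $\infty$\\
\hline
$\ee^{\Psi(\theta)}$ & $6.64$ & $3.72$ & $2.28$ & $1.84$ & $1.79$\\
\hline
\end{tabular}
\end{table}

\section{Proof of Theorem \ref{th:1}}\label{sec:p1}

Item 4 follows from Definition~\ref{def:sigma} by taking $x_n(0)=0$ and $y=x_1$. For the other items, we first build the surface $s=0$ from nearly optimal trajectories. Next, we show that any motion close to this surface obeys the required bound. Finally, we show that both controllers keep the perturbed system that close. Forming a feedback from finitely many trajectories adapts the vertex control of Gutman and Cwikel \cite{GC}, and smoothed polyhedral norms were used by Blanchini and Miani \cite{BM}. The scalar law $\mathcal N$ is a funnel controller with a Nussbaum-type gain \cite{BIR,lanza}.

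Write $\xi=[x_1,\dots,x_m]^T$, so that $\dot\xi=A\xi+Bx_n$, where $(A,B)$ is the chain of $m$ integrators. In this section $r=\tau-t$.

\subsection{Design for the unperturbed system}

\begin{lemma}\label{lem:smooth}
For $0<d<\min\{1,\tau/4\}$ there is a linear map $\mathcal S:\Y\to\Y\cap C^\infty[0,\tau]$, of norm at most $1+C(n,\tau)d$, such that $J_m(\mathcal Sy)(0)=J_my(0)$, $(\mathcal Sy)^{(m)}=0$ on $[0,d/2]$, and $\mathcal Sy=0$ on $[\tau-d,\tau]$.
\end{lemma}

\begin{proof}
Fix a smooth $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. Let $\|y\|_\tau=1$. Since $J_my(\tau)=0$, extension by zero keeps $y$ in $W^{m,\infty}$. Let $y_1(t)$ be the average of $y(t+a)$ against a fixed smooth probability density supported in $d<a<2d$. Then $y_1$ is smooth and vanishes for $t\ge\tau-d$. Also $\|y_1\|_\tau\le1$, because $\Lambda$ is nonincreasing, and $\|J_my_1(0)-J_my(0)\|\le2d$.

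Let $y_2$ solve $y_2^{(m)}=\chi(t/d)y_1^{(m)}$ with $y_2=0$ for $t\ge d$. Then $\|J_my_2\|\le\sqrt m\,d$ and $|(y_1-y_2)^{(m)}|\le|y_1^{(m)}|$, so $\|y_1-y_2\|_\tau\le1+2\sqrt m\,d$. Let $p$ be the polynomial of degree less than $m$ with $J_mp(0)=J_m(y-y_1+y_2)(0)$. Its coefficients are $O(d)$. The map $\mathcal Sy=y_1-y_2+\chi(2t/\tau)p$ has all the stated properties.
\end{proof}

\emph{A finite family of trajectories.} We claim that there are times $0<\tau_0<\tau_1<\tau$, smooth functions $y_1,\dots,y_N$, and a norm $|\cdot|_*\ge\|\cdot\|$ on $\R^{N+m}$ such that:
\begin{itemize}
\item[(a)] $y_l^{(m)}=0$ on $[0,\tau_0]$ and $y_l=0$ on $[\tau_1,\tau]$;
\item[(b)] $\|\sum_{l\le N}c_ly_l\|_\tau\le(\sigma+\varepsilon/4)|c|_*$ for all $c\in\R^{N+m}$;
\item[(c)] every $\xi$ equals $\sum_{l\le N}c_lJ_my_l(0)$ for some $c$ with $|c|_*\le\|\xi\|$ and $c_l=0$ for $l>N$;
\item[(d)] $|c|_*^2$ is smooth, with positive definite Hessian, for $c\ne0$.
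\end{itemize}
For the choice $\sigma=\sigma_n^L$, take $N=m$, the Euclidean norm, and $y_l=\mathcal S\mathcal T\mathbf e_l$, with $\mathcal T$ nearly optimal and $d$ small.

For the choice $\sigma=\sigma_n$, take $\beta>0$ with $(1+\beta)^3\sigma\le\sigma+\varepsilon/4$. Choose $N$ vectors of length $(1+\beta)^2$ whose convex hull contains the ball of radius $1+\beta$. By Lemma~\ref{lem:smooth}, they are the vectors $J_my_l(0)$ of functions that satisfy (a) and $\|y_l\|_\tau\le(1+\beta)^3\sigma$. Put
\[
|c|_*=\sum_{l=1}^{N+m}\Big(c_l^2+\frac{\beta^2\|c\|^2}{(N+m)^2}\Big)^{1/2}.
\]
This norm lies between $\sum|c_l|$ and $(1+\beta)\sum|c_l|$, which gives (b) and (c). Each summand is an ellipsoidal norm, whose Hessian at $c$ is positive semidefinite with kernel $\R c$. Since the derivative of $|\cdot|_*$ in the direction $c$ is nonzero, (d) follows.

\emph{The terminal law.} Let $D=\operatorname{diag}(n,n-1,\dots,2)$. The pair $(A+D,B)$ is controllable, so $H=A+D+BK$ is Hurwitz for some row $K$. We use the scaling of \cite{chitour}: put $\zeta_i=\xi_i/r^{n+1-i}$ and $\kappa_0(\xi,t)=rK\zeta$. If $x_n=\kappa_0+s$, then
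\[
r\dot\zeta=H\zeta+Bs/r,\qquad \dot\kappa_0=K(H\zeta-\zeta+Bs/r).
\]
In the time $-\ln r$, this is a stable time-invariant system with input $s/r$. Both $\|x\|/\Lambda$ and $|\dot\kappa_0|$ are at most a constant times $\|\zeta\|+|s|/r$. Hence there is $C_0=C_0(n,\tau,\tau_1)$ such that
\begin{equation}\label{eq:T1}
\frac{\|x(t)\|}\Lambda+|\dot\kappa_0|\le C_0\Big(\|\xi(\tau_1)\|+\sup_{[\tau_1,t]}\frac{|s|}r\Big),\qquad t\ge\tau_1,
\end{equation}
and, if $s/r$ is bounded on $[\tau_1,\tau)$,
\begin{equation}\label{eq:T2}
\limsup_{t\to\tau}\Big(\frac{\|x\|}\Lambda+|\dot\kappa_0|\Big)\le C_0\limsup_{t\to\tau}\frac{|s|}r .
\end{equation}

\emph{The surface.} Let $\chi_1$ be smooth, equal to $0$ on $[0,\tau_0]$ and to $1$ on $[\tau_1,\tau)$. For $i=1,\dots,m$, let $z_i$ solve the linear equation $z^{(m)}=\chi_1\kappa_0(J_mz,t)$ on $[0,\tau)$ with $J_mz_i(\tau_1)=\mathbf e_i$. By \eqref{eq:T1} with $s=0$, each $z_i$ is in $\Y$. Put $y_{N+i}=\eta z_i$ and
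\[
Z(t)=[J_ny_1,\dots,J_ny_{N+m}]=\begin{bmatrix}X(t)\\V(t)\end{bmatrix},
\]
where $V$ is the last row. Then $\dot X=AX+BV$. The last $m$ columns of $X$ form a fundamental matrix, so $X(t)$ has rank $m$ for all $t<\tau$. Using (b), fix $\eta>0$ so small that $2C_0\eta\le\varepsilon/2$ and
\begin{equation}\label{eq:Z}
\|Z(t)c\|\le\bar\sigma\Lambda|c|_*\quad\text{for all }c,\qquad\bar\sigma=\sigma+\varepsilon/2 .
\end{equation}

Let $c(\xi,t)$ be the minimizer of $|c|_*$ subject to $X(t)c=\xi$, and define
\[
\kappa(\xi,t)=V(t)c(\xi,t),\qquad W(\xi,t)=|c(\xi,t)|_* .
\]
By (d) and the rank of $X$, the minimizer is unique and the Lagrange equations for $|c|_*^2$ have a nonsingular Jacobian when $\xi\ne0$. So $c(\xi,t)$ is smooth there. It is homogeneous of degree one in $\xi$, hence locally Lipschitz everywhere, and it is linear in the Euclidean case. On each interval $[0,T]$ with $T<\tau$, homogeneity gives $|\kappa|\le C_T\|\xi\|$ and, along solutions, $|\dot\kappa|\le C_T\|x\|$ almost everywhere.

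The function $W(\cdot,t)$ is a norm, and $W(\xi,0)\le\|\xi\|$ by (c). For $t\le\tau_0$ we have $V=0$, so $\kappa=0$. For $t\ge\tau_1$ every column of $Z$ satisfies $x_n=\kappa_0(\xi,t)$, so $\kappa=\kappa_0$.

\subsection{State boundedness near the surface}

\begin{lemma}\label{lem:tube}
There are $\delta\in(0,1)$ and $C_1$ with the following property. Let $x$ be absolutely continuous on $[0,T]$, $T<\tau$, with $\dot\xi=A\xi+Bx_n$. Suppose that, for some $R\ge\|x_0\|$,
\begin{equation}\label{eq:tube}
|s|\le|x_n(0)|\Lambda^{1/\delta}+\delta R\Lambda\quad\text{on }[0,T].
\end{equation}
Then $\|x\|\le(\sigma\|x_0\|+\varepsilon R)\Lambda$ on $[0,T]$, and $|\dot\kappa|\le C_1R$ almost everywhere there.
\end{lemma}

\begin{proof}
Below, $C$ denotes constants independent of $\delta$, $T$, $R$ and $x$. With $c=c(\xi(t),t)$ we have $\dot\xi=\dot Xc+Bs$. Thus $\xi(t+a)=X(t+a)c+asB+o(a)$ as $a\downarrow0$, and
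\[
W(\xi(t+a),t+a)\le|c|_*+a|s|W(B,t+a)+o(a).
\]
So $\dot W\le C|s|$ almost everywhere for $t\le\tau_1$. By \eqref{eq:tube}, $\int|s|\,dt\le2\tau\delta R$. Therefore
\begin{equation}\label{eq:W}
W\le\|\xi(0)\|+C\delta R,\qquad t\le\tau_1 .
\end{equation}

For $t\le\tau_0$ we have $\|x\|^2=\|\xi\|^2+s^2$, where $\|\xi\|\le\bar\sigma\Lambda W$ and $|s|\le(|x_n(0)|+\delta R)\Lambda$. Since $\bar\sigma\ge1$, this gives $\|x\|\le(\bar\sigma\|x_0\|+C\delta R)\Lambda$.

For $t\ge\tau_0$ we have $|s|\le\delta'R\Lambda$, where $\delta'=\delta+(1-\tau_0/\tau)^{1/\delta-1}$ tends to zero with $\delta$. Since $x=Zc+s\mathbf e_n$, \eqref{eq:Z} and \eqref{eq:W} give $\|x\|\le(\bar\sigma\|x_0\|+C\delta'R)\Lambda$ for $\tau_0\le t\le\tau_1$. For small $\delta$, this proves the state bound up to time $\tau_1$. The bound on $\dot\kappa$ there follows from $|\dot\kappa|\le C\|x\|$.

Finally, $X(\tau_1)=[0,\ \eta\mathbb I_m]$, so $\|\xi(\tau_1)\|\le\eta W\le2\eta R$ for small $\delta$. For $t\ge\tau_1$, \eqref{eq:T1} gives $\|x\|/\Lambda+|\dot\kappa|\le C_0(2\eta+\delta'/\tau)R$, which is at most $\varepsilon R$ for small $\delta$.
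\end{proof}

\subsection{State and controller boundedness of the perturbed system}

Put $\Delta=f-\dot\kappa$, so that $\dot s=\Delta+\gamma gu$, and set
\[
\lambda_0=2+C_0+\frac{C_0}\varepsilon+\frac{1+\tau(\sigma+2+C_1)}\delta .
\]
Both closed loops satisfy the Carath\'eodory conditions, so local solutions exist. Under \eqref{eq:ptc}, we have $\frac d{dt}|s|\le-\lambda|s|/r+|\Delta|$ almost everywhere. On each $[0,T]$ with $T<\tau$, the function $\|\xi\|+|s|$ therefore obeys a linear differential inequality, and solutions extend to $[0,\tau)$. Integrating with the factor $r^{-\lambda}$ gives, for $t_1\le t$,
\begin{equation}\label{eq:s}
\frac{|s(t)|}{r(t)}\le\frac{|s(t_1)|}{r(t_1)}\Big(\frac{r(t)}{r(t_1)}\Big)^{\lambda-1}+\frac1{\lambda-1}\esssup_{[t_1,t]}|\Delta| .
\end{equation}

\emph{Item 1.} Choose $t_1\in[\tau_1,\tau)$ so that $\phi\Lambda\le1$ for $t\ge t_1$. Then $|\Delta|\le\phi_0+\|x\|/\Lambda+|\dot\kappa_0|$ for such $t$. By \eqref{eq:T1} and \eqref{eq:s}, the quantity $\sup_{[\tau_1,t]}|s|/r$ is at most a constant plus $C_0/(\lambda-1)<1$ times itself. So $s/r$ is bounded, and hence so is $gu$. Let $\bar s=\limsup_{t\to\tau}|s|/r$. Letting $t\to\tau$ and then $t_1\to\tau$ in \eqref{eq:s}, and using \eqref{eq:T2}, gives $\bar s\le(\phi_0+C_0\bar s)/(\lambda-1)$. Thus $C_0\bar s\le\varepsilon\phi_0$, and \eqref{eq:T2} proves the claim.

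\emph{Item 2.} Fix $R>\|x_0\|+\phi_0$. Since $s=x_n(0)$ at $t=0$, inequality \eqref{eq:tube} is strict there. On any interval $[0,T]$ where it holds, Lemma~\ref{lem:tube} gives
\[
|\Delta|\le\big(\phi(\sigma+1)+1+C_1\big)R<\delta(\lambda-1)R/\tau .
\]
Then \eqref{eq:s} with $t_1=0$ gives $|s|<|x_n(0)|\Lambda^\lambda+\delta R\Lambda$. As $\lambda\ge1/\delta$, \eqref{eq:tube} is still strict at $T$. By continuity it holds on all of $[0,\tau)$. Lemma~\ref{lem:tube} and $|s|\le2R\Lambda$ yield \eqref{eq:main} as $R\downarrow\|x_0\|+\phi_0$.

\emph{Item 3.} Take $R=\|x_0\|$. We have $\vartheta(0)=0$. Consider a maximal solution in the domain $|\vartheta|<1$, $t<\tau$. It satisfies \eqref{eq:tube}, so Lemma~\ref{lem:tube} gives the stated bound on $x$. By that lemma and Assumption~\ref{as:2}, $\Delta$ and $1/\gamma$ are bounded along the solution. Moreover,
\[
\delta R\Lambda\dot\vartheta=\gamma\mathcal N(\vartheta)+\Delta+\frac{x_n(0)\Lambda^{1/\delta-1}}{\delta\tau}+\frac{\delta R\vartheta}\tau ,
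\]
where the last three terms are bounded. The function $\mathcal N$ is odd, and it is unbounded above and below as $\vartheta\to1$. Hence, for either sign of $\gamma$, there is $\vartheta_*\in(0,1)$ such that $\vartheta\dot\vartheta<0$ at almost every time when $|\vartheta|$ is close to $\vartheta_*$. So $|\vartheta|\le\vartheta_*$ throughout. The solution therefore exists on $[0,\tau)$, and $gu=\mathcal N(\vartheta)$ is bounded. \hfill$\square$

\section{Proof of Theorem \ref{th:2}}\label{sec:p2}

For item 1, periodic and antiperiodic trajectories reduce the problem to polynomials on a lattice of frequencies. The zeros of the extremal polynomials cannot be denser than the lattice. This leads to a constrained equilibrium measure in the sense of Rakhmanov \cite{rakh} and Dragnev and Saff \cite{DS}, whose properties we verify directly. Catalan's constant already appears in Kalyabin's work on the half-line \cite{kal2}. Item 2 is proved last, by $L^1$ duality.

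\subsection{The equilibrium density}

\begin{lemma}\label{lem:pot}
For every $\theta>0$, the number $k$ in \eqref{eq:psi} exists, and $\rho(\omega)=\rho_k(\omega/b)/b$ is an even probability density. Let $U(z)=\int\ln|z-\omega|\rho(\omega)d\omega$ and $S=\{\omega\in\R:kb\le|\omega|\le b\}$. Then:
\begin{enumerate}
\item $\rho\le\frac\theta{2\pi}\min\{1,b^2/\omega^2\}$, and $\rho=\frac\theta{2\pi}$ on $S$;
\item $U(\omega)\ge\ln\max\{1,|\omega|\}$ on $\R$, with equality outside $S$;
\item $kb\le1\le b$ and $M_k\le2+\theta$;
\item $\max_{|z|=1}U(z)=U(\pm\ii)=\Psi(\theta)$, and $\Psi$ has the properties listed in Theorem~\ref{th:2}.
\end{enumerate}
\end{lemma}

\begin{proof}
First let $k\in[0,1)$ be arbitrary. We have $Q\le1-\omega^2$ for $|\omega|<k$, and $\omega^2-1\le Q\le\omega^2-k^2$ for $|\omega|>1$. So \eqref{eq:rho} gives
\begin{equation}\label{eq:dom}
0\le\pi\rho_k\le M_k\min\{1,\omega^{-2}\}.
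\end{equation}
For $\operatorname{Im}z>0$, let $\varrho(z)=\sqrt{(z^2-k^2)(z^2-1)}$, with $\varrho\sim z^2$ at infinity. Its boundary values are $Q$ for $|\omega|>1$, $-Q$ for $|\omega|<k$, and $\pm\ii Q$ for $k<\pm\omega<1$. Define
\begin{equation}\label{eq:Gamma}
\Gamma(z)=\frac1z-\ii M_k+\ii\varrho(z)\int\frac{d\nu_k(v)}{z^2-k^2v^2}
=-\ii M_k+\ii\varrho(z)\int\frac{d\nu_k(v)}{z^2-v^{-2}} .
\end{equation}
To see that the two expressions agree, let $k>0$ and $\Phi(\zeta)=(-\zeta)^{-1/2}(k^2-\zeta)^{-1/2}(1-\zeta)^{-1/2}$, with principal branches. Then $\Phi(z^2)=1/(\ii z\varrho(z))$. On the upper side of $[0,\infty)$, the imaginary part of $\Phi$ is $|\Phi|$ on $(0,k^2)$, zero on $(k^2,1)$, and $-|\Phi|$ on $(1,\infty)$. Cauchy's formula gives
\[
\frac1{\ii z\varrho(z)}=\frac2\pi\Big(\int_0^k-\int_1^\infty\Big)\frac{d\omega}{Q(\omega)(\omega^2-z^2)} .
\]
The substitutions $\omega=kv$ and $\omega=1/v$ both turn $\frac2\pi d\omega/Q$ into $d\nu_k$, which proves \eqref{eq:Gamma}. The case $k=0$ follows by continuity.

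The first expression in \eqref{eq:Gamma} is continuous up to the real points with $|\omega|>k$, and the second up to those with $|\omega|<1$. So $\Gamma$ is continuous on the closed upper half-plane. It satisfies $\operatorname{Im}\Gamma=-\pi\rho_k$ on $\R$, and $\Gamma=1/z+O(z^{-2})$ at infinity. By the Schwarz integral formula, $\Gamma(z)=\int\rho_k(\omega)(z-\omega)^{-1}d\omega$, and hence $\int\rho_k=1$.

By \eqref{eq:dom}, $U_k$ is continuous and $U_k(z)-\ln|z|\to0$ at infinity. On $\R$ it is even, with derivative $\operatorname{Re}\Gamma$. This derivative is $0$ on $(0,k)$ and $1/\omega$ on $(1,\infty)$. On $(k,1)$, it is at most $1/\omega$ by the first expression in \eqref{eq:Gamma}, and nonnegative by the second. Consequently,
\begin{equation}\label{eq:Uk}
\begin{gathered}
U_k(\omega)=\ln|\omega|\ \ (|\omega|\ge1),\qquad U_k(\omega)=U_k(0)\ \ (|\omega|\le k),\\
\max\{U_k(0),\ln|\omega|\}\le U_k(\omega)\le0\ \ (|\omega|\le1).
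\end{gathered}
\end{equation}
For $k=0$ and $a>0$, we have $\frac d{da}U_0(\ii a)=\ii\Gamma(\ii a)=1+(1-\sqrt{1+a^2})/a$. Therefore
\begin{equation}\label{eq:U0}
U_0(\ii a)=\ln\big(1+\sqrt{1+a^2}\big)+a-\sqrt{1+a^2}.
\end{equation}

The function $\Theta(k)=2M_k\ee^{U_k(0)}$ is continuous, by \eqref{eq:dom} and dominated convergence. It satisfies $\Theta(0)=4/\ee$ by \eqref{eq:U0}, and $\Theta(k)\ge2kM_k\to\infty$ as $k\to1$ by \eqref{eq:Uk}. So the required $k$ exists. It is zero for $\theta\le4/\ee$; otherwise it is positive and $\Theta(k)=\theta$.

Now $U(z)=\ln b+U_k(z/b)$. Thus $U(0)=\ln(\Theta(k)/\theta)\ge0$, with equality if $k>0$. Items 1 and 2, and $kb\le1\le b$, follow from \eqref{eq:dom} and \eqref{eq:Uk}. If $k\le1/2$, then $M_k\le2$. Otherwise $b\le2$ and $M_k=b\theta/2\le\theta$. This proves item 3.

Since $\rho$ is even, $U(z)=\frac12\int\ln|z^2-\omega^2|\rho\,d\omega\le U(\pm\ii)=\Psi(\theta)$ for $|z|=1$. Formula \eqref{eq:closed} follows from \eqref{eq:U0} with $a=\theta/2$. Poisson's formula for $\ln|z-\omega|$ and Fubini's theorem give $U(\ii)=\frac1\pi\int U(\omega)(1+\omega^2)^{-1}d\omega$. As $0\le U-\ln\max\{1,|\omega|\}\le\ln b$ on $\R$, we obtain
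\[
0\le\Psi(\theta)-2G/\pi\le\ln b .
\]
Finally, $\theta\le2M_k$ implies $1-k^2\le4/\theta^2$. For $\theta\ge3$, this gives $\ln b\le-\ln k\le4/\theta^2$.
\end{proof}

\subsection{Discretization}

In this and the next two subsections, assume $\tau\le3m^2$. Put $\theta=\tau/m$, $\Psi=\Psi(\theta)$, $h=2\pi/\tau$, and $w(\omega)=\max\{1,|\omega|\}^m$. We write $a\lesssim a'$ if $a\le n^Ca'$ for an absolute constant $C$. Then $1\lesssim h$, and Lemma~\ref{lem:pot} gives
\begin{equation}\label{eq:scales}
m\rho\le1/h\ \text{ with equality on }S,\qquad m/\pi\le b/h=mM_k/\pi\lesssim1 .
\end{equation}

\begin{lemma}\label{lem:disc}
Let $\mathbb L$ be $h\mathbb Z$ or $h(\mathbb Z+\frac12)$. There is a set $\Omega\subset\mathbb L$ of $m$ points such that:
\begin{enumerate}
\item $|p|\lesssim h$ for all $p\in\Omega$;
\item every point of $\mathbb L\setminus\Omega$ is within $h/2$ of a point of $\R\setminus S$;
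\item $\Pi(z):=\prod_{p\in\Omega}\max\{|z-p|,h\}$ satisfies $\ee^{mU(z)}\lesssim\Pi(z)\lesssim\ee^{mU(z)}$ for all $z\in\mathbb C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $F(\omega)=m\int_{-\infty}^\omega\rho$. Put $p\in\mathbb L$ in $\Omega$ if the interval $(F(p-h/2),F(p+h/2)]$ meets $\mathbb Z+\frac12$. These intervals have length at most one, so $\Omega$ has exactly $m$ points. The length is one if $[p-h/2,p+h/2]\subset S$, which proves item 2. For $\omega>0$ we have $F(-\omega)=m-F(\omega)\le b^2/(h\omega)$. Hence $\Omega\subset(-L,L)$ with $L=2b^2/h+h\lesssim h$, which proves item 1.

Let $F_\Omega(\omega)$ count the points of $\Omega$ up to $\omega$. It is within $1/2$ of $F$ at the points $p\pm h/2$. Together with the tail bound, this gives $|F_\Omega-F|\le2\min\{1,L/|\omega|\}$. Put $\varphi(\omega)=\ln\max\{|z-\omega|,h\}$. Integration by parts yields
\[
\Big|\ln\Pi(z)-m\int\varphi\rho\Big|\le\int\frac{2\min\{1,L/|\omega|\}}{\max\{|\omega-\operatorname{Re}z|,h\}}\,d\omega\le4\Big(2+\ln\frac Lh\Big).
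\]
Here we used that, by the rearrangement inequality, the integral is largest when $\operatorname{Re}z=0$. Since $m\rho\le1/h$, we also have $0\le m\int\varphi\rho-mU(z)\le\int_{-1}^1\ln(1/|v|)\,dv=2$. This proves item 3.
\end{proof}

\subsection{Lower bound for arbitrary trajectories}

Take $\mathbb L=h(\mathbb Z+\frac12)$, $p_0=\max\Omega$, and $P(z)=\prod_{p\in\Omega\setminus\{p_0\}}(z-p)$, which has degree $m-1$.

Let $\omega\in\mathbb L$ with $P(\omega)\ne0$. Item 2 of Lemma~\ref{lem:disc}, applied to $\omega$ or to $p_0+h$, gives $\omega'\notin S$ with $|\omega-\omega'|\le3h/2$. On $\R$, the slope of $\ln\Pi$ is at most $\sum_p1/\max\{|\cdot-p|,h\}=O(\ln n)/h$. Therefore $\Pi(\omega)\lesssim\Pi(\omega')\lesssim w(\omega')$.

If $|\omega'|<kb$, then $w(\omega')=1$. Otherwise $|\omega'|>b$. Since $|\omega|\ge h/2$, we then have $|\omega|\ge|\omega'|/4>b/4$, and \eqref{eq:scales} gives $|\omega'/\omega|\le1+6\pi/m$. In both cases $w(\omega')\le\ee^{6\pi}w(\omega)$. Thus $|P(\omega)|\lesssim w(\omega)/\max\{|\omega-p_0|,h\}$, and
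\begin{equation}\label{eq:Psum}
\sum_{\omega\in\mathbb L}|P(\omega)|^2/w(\omega)^2\lesssim h^{-2}.
\end{equation}
On the other hand, only the two points $\pm h/2$ of $\mathbb L$ can be closer than $h$ to $-\ii$. Hence
\begin{equation}\label{eq:Pi}
|P(-\ii)|\ge\frac{\Pi(-\ii)}{4\max\{|\ii+p_0|,h\}}\gtrsim\frac{\ee^{m\Psi}}h .
\end{equation}

Choose $y,\tilde y\in\Y$ of norm at most $2\sigma_n(\tau)$ with $y^{(j)}(0)=m^{-1/2}$ and $\tilde y^{(j)}(0)=(-1)^jm^{-1/2}$ for $j<m$. The function $Y(t)=y(t)-\tilde y(\tau-t)$ satisfies
\[
\|J_nY\|\le2\sigma_n(\tau),\qquad Y^{(j)}(0)=-Y^{(j)}(\tau)=m^{-1/2}\quad(j<m).
\]
So its antiperiodic Fourier series $\sum_{\omega\in\mathbb L}\hat Y_\omega\ee^{\ii\omega t}$ can be differentiated $m$ times in $L^2$. Parseval's identity gives $\sum|\hat Y_\omega|^2w(\omega)^2\le4\sigma_n(\tau)^2$. For $j<m$, the series $\sum\omega^j\hat Y_\omega$ converges absolutely, and its sum is $(-\ii)^jm^{-1/2}$. Therefore
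\[
\sum_{\omega\in\mathbb L}P(\omega)\hat Y_\omega=m^{-1/2}P(-\ii).
\]
The Cauchy--Schwarz inequality with \eqref{eq:Psum} and \eqref{eq:Pi} gives $\sigma_n(\tau)\gtrsim\ee^{m\Psi}$.

\subsection{Upper bound by a linear family}

For each of the two lattices, add the point $p_*=\max\Omega+h$ to $\Omega$. Let $\ell_p$ be the Lagrange polynomials of these $n$ nodes; they have degree $m$. The denominator of $\ell_p$ has modulus at least $\Pi(p)\gtrsim w(p)$. For $|z|=1$, its numerator has modulus at most $\Pi(z)\max\{|z-p_*|,h\}/h\lesssim\ee^{m\Psi}$. By Parseval's identity, the coefficient vector of $\ell_p$ has norm $\lesssim\ee^{m\Psi}/w(p)$.

Given $\xi\in\R^m$, define a linear functional on polynomials by $\mathcal F(z^j)=(-\ii)^j\xi_{j+1}$ for $j<m$ and $\mathcal F(z^m)=0$. Put
\[
Y_{\mathbb L}(t)=\operatorname{Re}\sum_p\mathcal F(\ell_p)\ee^{\ii pt}.
\]
Since $\sum_pp^j\ell_p(z)=z^j$ for $j\le m$, we have $J_nY_{\mathbb L}(0)=[\xi^T,0]^T$. Since $|p|^{j+1}\lesssim h\,w(p)$, we also have $|Y_{\mathbb L}^{(j+1)}|\lesssim h\ee^{m\Psi}\|\xi\|$ for $j\le m$.

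One of the two functions $Y_{\mathbb L}$ is $\tau$-periodic and the other is $\tau$-antiperiodic. Their average $y$ is linear in $\xi$ and satisfies $J_my(0)=\xi$ and $J_ny(\tau)=0$. Integrating from $\tau$ and using $h(\tau-t)=2\pi\Lambda$, we get $\|y\|_\tau\lesssim\ee^{m\Psi}\|\xi\|$. Thus $\sigma_n^L(\tau)\lesssim\ee^{m\Psi}$, and \eqref{eq:all} holds for $\tau\le3m^2$.

\subsection{Long deadlines}

Let $\tau>T=3m^2$. Extension by zero gives $\sigma_n^L(\tau)\le\sigma_n^L(T)$.

For the reverse direction, let $\chi$ be the convolution of the indicator of $(-\infty,0]$ with $m$ uniform densities on $[0,2m]$. Then $\chi\in W^{m,\infty}$, $\chi=1$ for $t\le0$, $\chi=0$ for $t\ge2m^2$, and $|\chi^{(j)}|\le m^{-j}$ for $j\le m$. For $y\in\Y$, we have $J_m(\chi y)(0)=J_my(0)$, and Leibniz's rule gives $|(\chi y)^{(j)}|\le(1+1/m)^j\|y\|_\tau\le\ee\|y\|_\tau$. Since $1-t/T\ge1/3$ wherever $\chi y\ne0$, it follows that $\sigma_n(T)\le3\ee\sqrt n\,\sigma_n(\tau)$.

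By Lemma~\ref{lem:pot}, $m|\Psi(\tau/m)-\Psi(T/m)|\le1$. So \eqref{eq:all} for $T$ implies \eqref{eq:all} for $\tau$, and item 1 is proved.

\subsection{Sharp asymptotics for bounded deadlines}

We use two classical facts \cite{DL}. The Korkin--Zolotarev theorem states that the minimum of $\int_0^1|p|$ over monic polynomials of degree $r$ is $4^{-r}$. It is attained by the shifted Chebyshev polynomial of the second kind,
\[
q_r(t)=\sum_{j=0}^r\Big(-\frac14\Big)^j\binom{2r+1-j}{j}t^{r-j},
\]
whose largest zero is $\cos^2\frac\pi{2r+2}$ for $r\ge1$. Jackson's theorem in $L^1(0,1)$ implies that the indicator of any interval is within $C/(r+1)$ of a polynomial of degree at most $r$, with $C$ absolute. Below, implied constants depend only on $\bar\tau$.

\emph{The coefficient $a_n$.} Applying the first fact to $(t-1)p$ and to $q_r$ gives $4^{-r-1}\le E_r\le[q_r]\le4^{-r}$. Let $a=\cos^2\frac\pi{2n}$. The monic polynomial $a^{-m}q_m(at)$ vanishes at $t=1$ and has $L^1(0,1)$ norm at most $a^{-n}4^{-m}$. Hence $4^{-m}\le E_{m-1}\le a^{-n}4^{-m}$, which is the second part of \eqref{eq:sharp}. We also have $a_n\ge4^{m-1}(m-1)!$.

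\emph{A moment problem.} A function $y\in W^{m,\infty}(0,\tau)$ with $J_my(\tau)=0$ is determined by $v(t)=\tau^my^{(m)}(\tau t)$, $t\in[0,1]$. By integration by parts, $J_my(0)=\xi$ holds exactly when
\begin{equation}\label{eq:mom}
\int_0^1pv\,dt=\mathcal L_\xi(p):=\sum_{j<m}(-1)^{m-j}\tau^j\xi_{j+1}\,p^{(m-1-j)}(0)
\end{equation}
for all polynomials $p$ of degree less than $m$. Give this space of polynomials the norm $[\cdot]$, and write $p=\sum_{i<m}\beta_i(p)q_{m-1-i}$. Then $\|\beta_0\|=1/E_{m-1}$. If $\deg p\le r$, the coefficient of $q_r$ in $p$ is at most $4^{r+1}[p]$ in modulus, and removing that term multiplies $[p]$ by at most $5$. Hence $\|\beta_i\|\le5^i4^{m-i}$.

The formula for $q_r$ gives
\[
|q_r^{(r-j)}(0)|=\frac{r!}{2^jj!}\,d_{r,j},\qquad d_{r,j}=\prod_{l<j}\Big(1-\frac{j-1-l}{2(r-l)}\Big)\in[0,1],\qquad j\le r.
\]
Set $d_{r,j}=0$ for $j>r$. Then $1-d_{r,j}\le j^2/(r+1)$ for all $j$. For $r=m-1-i$ it follows that
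\[
\mu_i:=\max_{\|\xi\|=1}|\mathcal L_\xi(q_r)|=\tau^ir!\Big(\sum_jd_{r,j}^2\frac{(\tau/2)^{2j}}{(j!)^2}\Big)^{1/2}\le\tau^ir!\sqrt{I_0(\tau)} .
\]
Using $(m-1-i)!\le(m-2)!/(i-1)!$ for $1\le i<m$, we obtain
\begin{equation}\label{eq:mu}
\mu_0\|\beta_0\|=a_n\sqrt{I_0(\tau)}\,\big(1+O(\tau^2/n)\big),\qquad\sum_{i\ge1}\mu_i\|\beta_i\|=O(\tau/n)\,a_n .
\end{equation}

\emph{Lower bound.} Every $y\in\Y$ satisfies $|v|\le\tau^m\|y\|_\tau(1-t)$. So \eqref{eq:mom} gives $\tau^m\|y\|_\tau\ge\|\mathcal L_\xi\|$. Since $\mathcal L_\xi=\sum_i\mathcal L_\xi(q_{m-1-i})\beta_i$,
\[
\tau^m\sigma_n(\tau)\ge\mu_0\|\beta_0\|-\sum_{i\ge1}\mu_i\|\beta_i\| .
\]

\emph{Upper bound.} By the Hahn--Banach theorem, $\beta_i(p)=\int_0^1pv_i$ for some $v_i$ with $|v_i|\le\|\beta_i\|(1-t)$. Let $y_i$ be the function determined by $v_i$. Repeated integration gives $\tau^m\|y_i\|_\tau=O(\|\beta_i\|)$.

For $i=0$ we need more. The function $v_0$ is orthogonal to all polynomials of degree less than $m-1$. By Jackson's theorem, or trivially if $m=1$,
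\[
\Big|\int_t^1v_0\Big|\le\|\beta_0\|\min\{(1-t)^2,C/n\}\le\|\beta_0\|(1-t)\sqrt{C/n}.
\]
Further integration gives $\tau^m|y_0^{(m-l)}|\le\|\beta_0\|\Lambda\sqrt{C/n}\,\tau^l/l!$ for $1\le l\le m$. Summing squares yields $\tau^m\|y_0\|_\tau\le\|\beta_0\|(1+O(\tau^2/n))$.

By \eqref{eq:mom}, the linear map $\mathcal T\xi=\sum_i\mathcal L_\xi(q_{m-1-i})y_i$ satisfies $J_m(\mathcal T\xi)(0)=\xi$. Hence
\[
\tau^m\sigma_n^L(\tau)\le\mu_0\|\beta_0\|\big(1+O(\tau^2/n)\big)+O\Big(\sum_{i\ge1}\mu_i\|\beta_i\|\Big).
\]
The two bounds, together with \eqref{eq:mu} and $\sigma_n\le\sigma_n^L$, prove \eqref{eq:sharp}. \hfill$\square$

\section{Conclusions}

For normal form systems with a matched disturbance of known linear growth and an input gain with a known positive lower bound, a memoryless PTC comes arbitrarily close to the best triangular bound available for the unperturbed chain. If two numbers from a nonzero initial state are stored, the same constant is reached without knowing the bounds or the control direction. The best constant has been found up to a polynomial factor for all orders and deadlines, and asymptotically exactly for bounded deadlines. The least overshoot under input limits, measurement noise or unmatched disturbances is left for future work.

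\end{document}
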